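# A linear-time algorithm for multilevel trust region subproblems based on hidden symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** We study problems in which $\ell$ players in turn minimize or maximize an indefinite quadratic function, each over a ball or a spherical shell. For fixed $\ell$ and fixed additive accuracy $\varepsilon$, relative to the norm of the data, we give a randomized algorithm that runs in $O(N\log n)$ time, where $n$ is the dimension and $N\ge n$ bounds the number of non-zero entries. It rests on a structure theorem. Any fixed number of symmetric matrices admit a subspace, of dimension independent of $n$, into which every unit vector can be approximately rotated while the matrices barely change. The algorithm uses a number of matrix-vector products doubly exponential in $1/\varepsilon$. For six levels, we prove that doubly exponential growth in a power of $1/\varepsilon$ is unavoidable. When $1/\varepsilon$ is part of the input in unary, the problem with $\ell\ge3$ alternating levels over balls is $\Sigma^p_{\ell-2}$-complete.

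**Keywords** Trust region subproblem · Multilevel optimization · Hidden symmetry · Linear time complexity · Matrix-vector complexity

## 1 Introduction

We are concerned with the multilevel trust region subproblem

$$
\text{(MTRS)}\qquad \operatorname*{opt}_{x_1\in X_1}\ \cdots\ \operatorname*{opt}_{x_\ell\in X_\ell}\ f(x)=\frac12x^TAx+b^Tx,
$$

where each "opt" is a prescribed min or max, $x=(x_1,\dots,x_\ell)\in\mathbb R^n$, and

$$
X_j=\{x_j\in\mathbb R^{n_j}\mid \alpha_j\le x_j^Tx_j\le1\},\qquad 0\le\alpha_j\le1 .
$$

The matrix $A$ is symmetric and otherwise arbitrary. The data are scaled so that $\|A\|\le1$ and $\|b\|\le1$, and all errors are additive. Several levels arise when a step must withstand a bounded disturbance and may be corrected after the disturbance is seen.

For $\ell=1$ this is the two-sided trust region subproblem [19]. Hazan and Koren [12] approximated the case $\alpha_1=0$ in linear time. Wang and Xia [23] used hidden convexity to reach time $O(N\varepsilon^{-1/2}\log(n/\delta))$ for every $\alpha_1$, with failure probability $\delta$; see also [13]. They proposed extending such algorithms to other nonconvex quadratic problems, and this has been done for the generalized trust region subproblem [15, 22]. All these results concern one level and use an exact convex relaxation. One level with a fixed number of quadratic constraints, one of them ellipsoidal, can be approximated in polynomial time by algebraic methods [3, 5].

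This paper shows that linear time does not depend on convexity, hidden or otherwise.

1. For fixed $\ell$ and $\varepsilon$, (MTRS) can be solved to accuracy $\varepsilon$ in $O(N\log(n/\delta))$ time. The same holds for every fixed min-max expression over unit balls whose objective is a Lipschitz, coordinate-free function of the variables, of boundedly many given vectors, and of the products of the variables with boundedly many given matrices (Theorem 3 and Corollary 3).
2. For $\ell\ge3$ alternating levels and inverse polynomial accuracy, (MTRS) is $\Sigma^p_{\ell-2}$-complete (Theorem 4). Thus hidden convexity removes exactly two quantifiers, unless the polynomial hierarchy collapses.
3. For fixed $\ell$, our algorithm uses $\exp(\exp(O(1/\varepsilon)))\log(n/\delta)$ matrix-vector products. For $\ell=6$, every randomized algorithm that accesses $A$ through such products needs $\exp(\exp(\Omega(\varepsilon^{-1/14})))$ of them in a suitable dimension (Theorem 5).

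The constants rule out practical use, and the third result shows that, for matrix-vector methods, this is a property of the problem. The first result is a matrix counterpart of Seese's theorem that first-order properties of bounded-degree graphs are decidable in linear time [18].

The algorithm has two steps. Approximate eigenvectors of certain polynomials in the data first give a subspace that represents every move, up to an approximate symmetry. The problem is then solved in a chain of Krylov spaces built on that subspace.

Section 2 proves the symmetry theorem. Section 3 gives the algorithm and its complexity. Section 4 contains the lower bounds, and Sect. 5 concludes.

## 2 Hidden symmetry

In this section, we show that a bounded-dimensional subspace contains an approximate copy of every vector.

Let $A_1,\dots,A_m\in\mathbb R^{n\times n}$ be symmetric with $\|A_i\|\le1$, and let $N\ge n$ bound their total number of non-zero entries. Let $B$ be the unit ball of $\mathbb R^n$, and let $v(\cdot)$ denote the value of a problem. Time is counted in real arithmetic operations, square roots and Gaussian samples. We write $\exp_2=\exp\circ\exp$ and $\exp_3=\exp\circ\exp_2$, and take $0<\varepsilon\le1$ and $0<\delta\le\frac12$.

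A *word* $w$ of length $|w|$ is a formal product of $|w|$ of the $A_i$, the empty word being $I$. The transpose of a word is a word. For a set of vectors $F$, put

$$
\mathcal K_j(F)=\operatorname{span}\{wu\mid u\in F,\ |w|\le j\}.
$$

Note that $p\perp\mathcal K_j(F)$ if and only if $F\perp\mathcal K_j(p)$.

**Theorem 1** *Let $s\ge0$ be an integer, $L=\lceil22\sqrt m/\varepsilon\rceil$ and $R=2L^3$. There is a subspace $W$ of dimension at most $(s+1)\exp_2(O(m/\varepsilon))$ with the following property. For every subspace $S$ of dimension at most $s$ and every $y\in B$, there are an orthogonal matrix $U$ and a vector $y'\in B\cap\mathcal K_R(S+W)$ such that*

$$
\|UA_i-A_iU\|\le\varepsilon\ \ (1\le i\le m),\qquad \|Uu-u\|\le\varepsilon\ \ (u\in S\cap B),\qquad \|Uy-y'\|\le\varepsilon. \tag{1}
$$

The qualitative background lies in operator algebras: Voiculescu's theorem [21], quasicentral approximate units [1], Berg's gradual exchange technique [4], and the homogeneity of pure states [16]. Theorem 1 provides a dimension bound uniform over all matrices, with a subspace that can be computed in linear time. Krylov spaces that approximately preserve the numerical range of one matrix are studied in [8].

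Let $d\le(m+1)^{2L}$ be the number of words of length at most $2L$, and define the vector of moments

$$
t(y)=(y^Twy)_{|w|\le2L}\in\mathbb R^d .
$$

The first lemma rotates one vector to another when they have nearly equal moments and do not interact.

**Lemma 1** *Let $p,p'\in B$ satisfy $p'\perp\mathcal K_{2L}(p)$ and $\|t(p)-t(p')\|\le2^{-L}$. Then there is an orthogonal $U$ such that*

$$
\|UA_i-A_iU\|\le\frac{9\sqrt m}{L},\qquad \|Up-p'\|\le\frac{11}L,\qquad \|Uu-u\|\le\frac{10}L
$$

*for all $i$ and all $u\in B$ orthogonal to $\mathcal K_{2L}(\{p,p'\})$.*

*Proof* Put $z=p+\mathrm ip'$ and, summing over all words, define

$$
T=\sum_w(2m)^{-|w|}(wz)(wz)^*,\qquad H=T+e^{-L}I,\qquad \Lambda=I+\frac1L\log H=\frac1L\log(I+e^LT).
$$

Since $\operatorname{tr}T\le2\|z\|^2\le4$, the spectrum of $H$ lies in $(0,5]$. We need three properties of $\Lambda$.

(a) Prefixing $A_i$ to each word shows that $A_iTA_i\preceq2mT$. Hence $A_iHA_i\preceq2mH$, that is, $\|H^{-1/2}A_iH^{1/2}\|\le\sqrt{2m}$. The norm of the entire function $g(\zeta)=H^{-\zeta}A_iH^\zeta$ depends only on $\operatorname{Re}\zeta$, and $g(-\frac12)=g(\frac12)^*$. By the three-lines theorem, $\|g\|\le\sqrt{2m}$ on the strip $|\operatorname{Re}\zeta|\le\frac12$. Cauchy's estimate for $g'(0)=A_i\log H-(\log H)A_i$ gives

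$$
\|\Lambda A_i-A_i\Lambda\|\le2\sqrt{2m}/L .
$$

(b) From $H\succeq zz^*$ we get $z^*H^{-1}z\le1$. Since $\log^2\lambda\le16/\lambda$ on $(0,5]$, it follows that $\|\Lambda z-z\|\le4/L$.

(c) Suppose that $u\in\mathbb C^n$, $\|u\|^2\le2$, and $|u^*wz|\le2^{-L}$ whenever $|w|\le2L$. Splitting the sum for $T$ at length $2L$ gives $u^*Tu\le6\cdot4^{-L}$. Since $\log^2(1+\lambda)\le\lambda$ for $\lambda\ge0$, we obtain $\|\Lambda u\|\le3/L$. This applies to the vectors $u$ of the statement. It also applies to $u=\bar z$, because $z^Twz=p^Twp-p'^Twp'$ for $|w|\le 2L$.

Let $\Gamma=\Lambda-\bar\Lambda$, the bar denoting entrywise conjugation. This matrix is Hermitian and purely imaginary, so $U=\exp(-\mathrm i\pi\Gamma/2)$ is real orthogonal. By (a),

$$
\|UA_i-A_iU\|\le\frac\pi2\|\Gamma A_i-A_i\Gamma\|\le\frac{9\sqrt m}L .
$$

By (b) and (c), $\|\Gamma z-z\|\le7/L$, and $\|\Gamma u\|\le6/L$ for $u$ as in the statement. The function $e^{-\mathrm i\pi\lambda/2}$ is $\frac\pi2$-Lipschitz, so the spectral theorem gives $\|Uz+\mathrm iz\|\le11/L$ and $\|Uu-u\|\le10/L$. The real part of $Uz+\mathrm iz$ is $Up-p'$. $\square$

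We now construct $W$. Set

$$
J=5d\,4^L,\qquad \eta=\frac1{12J},\qquad k=d(s+J+2),
$$

and let $\Theta$ be an $\eta$-net of the unit sphere of $\mathbb R^d$ with $|\Theta|\le(O(d)/\eta)^d$. For $\theta\in\Theta$ let

$$
P_\theta=\frac12\sum_{|w|\le2L}\theta_w(w+w^T),
$$

so that $y^TP_\theta y=\theta^Tt(y)$ and $\|P_\theta\|\le\sqrt d$. For $j=1,\dots,k$ in turn, choose a unit vector $v_{\theta,j}$ that is feasible and $\eta$-optimal for

$$
\max\{y^TP_\theta y\mid \|y\|=1,\ y\perp\mathcal K_{2L}(\{v_{\theta,1},\dots,v_{\theta,j-1}\})\}, \tag{2}
$$

stopping if (2) is infeasible. Define

$$
W=\mathcal K_{2L}(\{v_{\theta,j}\}_{\theta,j}). \tag{3}
$$

Then $\dim W\le dk|\Theta|\le(s+1)\exp_2(O(m/\varepsilon))$.

**Lemma 2** *Let $p\in B$ be orthogonal to $W$, and let $F$ be a subspace of dimension at most $s+2$. There is $p'\in W$ with $\|p'\|=\|p\|$, $p'\perp\mathcal K_{2L}(F)$ and $\|t(p')-t(p)\|\le2^{-L}$.*

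*Proof* By scaling, we may assume $\|p\|=1$. Then $p$ is feasible for every problem (2), so no sequence stopped early. For fixed $\theta$, the vectors $v_{\theta,j}$ are orthonormal and $P_\theta$-orthogonal. Hence every unit vector $q$ in their $k$-dimensional span $E_\theta$ satisfies

$$
\theta^T(t(q)-t(p))\ge-\eta. \tag{4}
$$

We choose unit vectors $q_1,\dots,q_J$ by Blackwell's approachability rule [6]. Given $q_1,\dots,q_j$ with $j<J$, put $e_j=\sum_{i\le j}(t(q_i)-t(p))$. Take $\theta\in\Theta$ within $\eta$ of $-e_j/\|e_j\|$, or any $\theta$ if $e_j=0$. Take $q_{j+1}\in E_\theta$ orthogonal to $\mathcal K_{2L}(F\cup\{q_1,\dots,q_j\})$. This is possible because that space has dimension less than $k$.

The vector $\Delta=t(q_{j+1})-t(p)$ has norm at most $2\sqrt d$, and $\|e_j\|\le2\sqrt d\,J$. By (4),

$$
e_j^T\Delta\le\|e_j\|(\eta+2\sqrt d\,\eta)\le6dJ\eta=d/2 .
$$

Thus $\|e_{j+1}\|^2\le\|e_j\|^2+5d$, and $\|e_J\|^2\le5dJ$.

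Let $p'=J^{-1/2}\sum_jq_j$. All terms $q_i^Twq_j$ with $i\ne j$ and $|w|\le2L$ vanish. So $p'$ is a unit vector, and $t(p')-t(p)=e_J/J$ has norm at most $\sqrt{5d/J}=2^{-L}$. $\square$

*Proof of Theorem 1* We first discard a light layer of $y$, in the manner of Baker [2]. Let $y_j$ be the orthogonal projection of $y$ onto $\mathcal K_{2Lj}(S+W)$. The differences $y_{j+1}-y_j$ are mutually orthogonal, so $\|y_{j+1}-y_j\|\le1/L$ for some $0\le j<L^2$. Put $p=y-y_{j+1}$. Then $p$ is orthogonal to $W$ and to $\mathcal K_{2L}(S\cup\{y_j\})$.

Lemma 2 with $F=S+\operatorname{span}\{y_j,p\}$ gives $p'\in W$. The pair $p,p'$ satisfies the hypotheses of Lemma 1, and both $S$ and $y_j$ are orthogonal to $\mathcal K_{2L}(\{p,p'\})$. Let $U$ be given by that lemma. The first two bounds in (1) follow from the choice of $L$.

Let $y'=y_j+p'\in\mathcal K_R(S+W)$. Then $\|y'\|^2=\|y_j\|^2+\|p\|^2\le1$, and

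$$
\|Uy-y'\|\le\|Uy_j-y_j\|+\|y_{j+1}-y_j\|+\|Up-p'\|\le22/L\le\varepsilon.\qquad\square
$$

The subspace depends on no objective function, and so serves all of the following ones at once.

**Corollary 1** *Let $b_1,\dots,b_s\in B$ span $S$, and let $V=\mathcal K_R(S+W)$. Let $F(A_1,\dots,A_m,b_1,\dots,b_s,y)$ be invariant under orthogonal changes of basis and 1-Lipschitz for the maximum of the norms of its arguments. Then $\min_{y\in B\cap V}F\le\min_{y\in B}F+\varepsilon$.*

*Proof* By invariance and (1), $F(A_i,b_j,y)=F(UA_iU^T,Ub_j,Uy)\ge F(A_i,b_j,y')-\varepsilon$. $\square$

To compute $W$ we use the same eigenvector oracle as [12, 23].

**Theorem 2** [12, 17] *Let $M$ be a symmetric operator on a Euclidean space of dimension at most $n$, with $\|M\|\le\rho$, and let $0<\eta\le\rho$. With probability at least $1-\delta$, the Lanczos method from a uniformly random unit vector finds a unit vector $y$ with $y^TMy\ge\lambda_{\max}(M)-\eta$. It takes $O(\sqrt{\rho/\eta}\log(n/\delta))$ steps, each costing one product with $M$ and $O(n)$ operations.*

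**Corollary 2** *With probability at least $1-\delta$, a subspace $W$ as in Theorem 1 can be found using $C\log(n/\delta)$ products with the $A_i$ and $CN\log(n/\delta)$ time, where $C=(s+1)^{O(1)}\exp_2(O(m/\varepsilon))$.*

*Proof* Each of the at most $k|\Theta|$ problems (2) is an eigenvalue problem for $P_\theta$, compressed to the complement of a known subspace of dimension at most $dk$. One product with this operator costs $O(Ld)$ products with the $A_i$ and $O(ndk)$ operations. A projected Gaussian vector provides the random start. Apply Theorem 2 with failure probability $\delta/(k|\Theta|)$, and orthonormalize the generators of (3). $\square$

## 3 The reduced problem and complexity

In this section, we use Theorem 1 to restrict every level to a small subspace. We treat the more general problem

$$
\text{(G)}\qquad \operatorname*{opt}_{x_1\in B}\ \cdots\ \operatorname*{opt}_{x_\ell\in B}\ \varphi\big((b_i)_i,\ (x_j)_j,\ (A_ix_j)_{i,j}\big),
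$$

where $b_1,\dots,b_m\in B$. We assume that $\varphi$ depends only on the Gram matrix of its arguments and can be evaluated from it. We also assume that

$$
|\varphi(u_1,u_2,\dots)-\varphi(u_1',u_2',\dots)|\le\max_a\|u_a-u_a'\|\qquad(u_a,u'_a\in B). \tag{5}
$$

Let $F_j(x_1,\dots,x_j)$ be the value of the remaining levels once the first $j$ moves are fixed, so that $F_0=v(\text G)$. A move $x_j$ is *$\varepsilon$-optimal* if $|F_j(x_1,\dots,x_j)-F_{j-1}(x_1,\dots,x_{j-1})|\le\varepsilon$.

**Lemma 3** *Let $U$ be orthogonal with $\|UA_i-A_iU\|\le\gamma$ and $\|Ub_i-b_i\|\le\gamma$ for all $i$. If $x_a,x'_a\in B$ and $\|Ux_a-x_a'\|\le\gamma$ for $a\le j$, then*

$$
|F_j(x_1,\dots,x_j)-F_j(x_1',\dots,x_j')|\le2\gamma .
$$

*Proof* Given later moves $x_a$, $a>j$, put $x'_a=Ux_a$. Then $\|UA_ix_a-A_ix'_a\|\le2\gamma$ for all $a$ and $i$. Applying $U$ to all arguments leaves $\varphi$ unchanged, so by (5) the two objective values differ by at most $2\gamma$. Since $U$ is a bijection of $B$, this bound survives each later minimization or maximization. $\square$

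**Algorithm 1**

1. *Set $\gamma=\varepsilon/(8\ell)$ and $s=m+\ell$. Compute $W$ by Corollary 2 with $\gamma$ in place of $\varepsilon$, and let $R$ be the corresponding number in Theorem 1.*
2. *Let $V_0=W+\operatorname{span}\{b_1,\dots,b_m\}$. Compute orthonormal bases of $V_j=\mathcal K_R(V_{j-1})$ for $j=1,\dots,\ell$. Compute the Gram matrix of the $b_i$, these basis vectors, and their products with the $A_i$.*
3. *Choose a grid $\mathcal N_j\subset B\cap V_j$ that is a $\gamma$-net of this ball. Solve the problem obtained from (G) by restricting each $x_j$ to $\mathcal N_j$, by enumeration. Return its value $\widetilde v$ and an optimal first move $\widetilde x_1$.*

Our main result is the following.

**Theorem 3** *With probability at least $1-\delta$, Algorithm 1 returns $\widetilde v$ with $|\widetilde v-v(\mathrm G)|\le\varepsilon$ and an $\varepsilon$-optimal first move. It uses $\exp_2(O(m\ell/\varepsilon))\log(n/\delta)$ matrix-vector products. Counting an evaluation of $\varphi$ as one operation, its total time is*

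$$
\exp_2\!\big(O(m\ell/\varepsilon)\big)\,N\log\frac n\delta+\exp_3\!\big(O(m\ell/\varepsilon)\big). \tag{6}
$$

*On the same event, an $\varepsilon$-optimal reply to any sequence of earlier moves can be computed deterministically, within the bound (6) without the logarithm.*

*Proof* Assume that step 1 succeeds, and let $\widetilde F_j$ be the value functions of the finite problem. We claim that

$$
|F_j-\widetilde F_j|\le4(\ell-j)\gamma\quad\text{on }\mathcal N_1\times\dots\times\mathcal N_j. \tag{7}
$$

This is clear for $j=\ell$. Suppose that it holds for $j$. Fix $x_a\in\mathcal N_a$ for $a<j$, and let $y\in B$ be an optimal $j$th move in (G). The span $S$ of the $b_i$ and $x_1,\dots,x_{j-1}$ has dimension at most $s$, and $S+W\subset V_{j-1}$. Theorem 1 and Lemma 3 give $y'\in B\cap V_j$ with

$$
|F_j(x_1,\dots,x_{j-1},y)-F_j(x_1,\dots,x_{j-1},y')|\le2\gamma .
$$

Rounding $y'$ to $\mathcal N_j$ costs at most $2\gamma$, by Lemma 3 with $U=I$. So restricting the $j$th move to $\mathcal N_j$ changes the optimum of $F_j$ by at most $4\gamma$. This proves (7) for $j-1$.

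By (7), both $v(\mathrm G)$ and $F_1(\widetilde x_1)$ lie within $\varepsilon/2$ of $\widetilde v=\widetilde F_1(\widetilde x_1)$.

The cost of step 1 is given by Corollary 2. Since

$$
\dim V_\ell\le(m+1)^{\ell R}(m+\dim W)\le\exp_2(O(m\ell/\varepsilon)),
$$

step 2 fits within the first term of (6). The enumeration uses only the Gram matrix and fits within the second.

The property of $W$ holds for all subspaces $S$ simultaneously. To reply to arbitrary earlier moves, add them to $V_0$ and repeat steps 2 and 3 for the remaining levels. $\square$

To return to (MTRS), we use an exact penalty.

**Lemma 4** *Consider a multilevel problem over nonempty compact sets $X_j$ contained in unit balls, with an objective that is $\lambda$-Lipschitz in each $x_j$ on these balls. Let $\psi_j$ be continuous, vanish on $X_j$, and satisfy $\psi_j\ge\lambda\operatorname{dist}(\cdot,X_j)$. Add $\psi_j(x_j)$ to the objective at minimizing levels, subtract it at maximizing levels, and enlarge each $X_j$ to its ball. Then the value is unchanged, and projecting a move onto $X_j$ never makes it worse.*

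*Proof* Use backward induction. After level $j$, the new value function is the old one, extended to the balls, plus the signed penalties of levels $1,\dots,j$. The old one is $\lambda$-Lipschitz in $x_j$, so projecting $x_j$ loses no more than it saves in penalty. $\square$

**Corollary 3** *With probability at least $1-\delta$, the value of (MTRS) to within $\varepsilon$, and an $\varepsilon$-optimal first move in $X_1$, can be found with $\exp_2(O(\ell^4/\varepsilon))\log(n/\delta)$ products with $A$. For fixed $\ell$ and $\varepsilon$, the total time is $O(N\log(n/\delta))$.*

*Proof* Regard $X_j$ as a subset of $\mathbb R^n$, and let $\Pi_j$ project onto the $j$th block. The objective $f(x_1+\dots+x_\ell)$ is $(\ell+1)$-Lipschitz in each $x_j\in B$. Apply Lemma 4 with

$$
\psi_j(x_j)=(\ell+1)\operatorname{dist}(x_j,X_j)=(\ell+1)\Big(\|x_j-\Pi_jx_j\|^2+\big(\sqrt{\alpha_j}-\|\Pi_jx_j\|\big)_+^2\Big)^{1/2}.
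$$

After division by a constant of order $\ell^2$, this is an instance of (G) with matrices $A,\Pi_1,\dots,\Pi_\ell$. Apply Theorem 3 and project the output onto $X_1$. $\square$

Constraints that couple the levels, and different objectives for different players, are covered up to a tolerance.

**Corollary 4** *Fix $\varepsilon$ and a sentence $Q_1x_1\in B\cdots Q_\ell x_\ell\in B:\Psi$ with $Q_j\in\{\exists,\forall\}$. Let $\Psi$ be built by "and" and "or" from inequalities $g\le0$, where each $g$ is a fixed polynomial in the inner products of the vectors $b_i,x_j,A_ix_j$. In $O(N\log(n/\delta))$ time and with probability at least $1-\delta$, one can correctly report either that the sentence is false, or that it is true when every $g\le0$ is relaxed to $g\le\varepsilon$.*

*Proof* Replace $\exists$ and "or" by min, and replace $\forall$ and "and" by max. By compactness, the resulting value is at most $t$ exactly when the sentence holds with all right-hand sides equal to $t$. After scaling, Theorem 3 estimates this value to within $\varepsilon/2$. Report "false" if the estimate exceeds $\varepsilon/2$. $\square$

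An example is the existence of a pure Nash equilibrium among a fixed number of players who choose points of $B$ and have nonconvex quadratic costs formed from the $A_i$ and $b_i$.

For $\ell=1$, the bound of Wang and Xia [23] is far better in $\varepsilon$. Corollary 3 has the same dependence on $N$, $n$ and $\delta$ for every fixed $\ell$.

## 4 Lower bounds

In this section, we examine the dependence on $\varepsilon$. Auxiliary symbols are independent of those in Sects. 2 and 3.

We build instances over spheres. After rescaling to unit spheres and normalizing, Lemma 4 with $\psi_j=(\ell+1)(1-x_j^Tx_j)$ turns them into instances over balls. A constant factor then restores the normalization, and constant terms in the objective only shift the value. Both constructions use the following device for forcing a discrete choice.

**Lemma 5** *Let $E_1\oplus\dots\oplus E_r$ be an orthogonal sum, and let $Q$ act as multiplication by $j$ on $E_j$. For a unit vector $v$, put*

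$$
\omega(v)=\max_{\|z\|=1}(z-v)^TQv=\|Qv\|-v^TQv,\qquad \rho(v)=\min_j\operatorname{dist}(v,E_j).
$$

*Then $\omega(v)=0$ if $\rho(v)=0$, and $H\rho(v)-\kappa\,\omega(v)\le2rH^2/\kappa$ for all $H\ge0$ and $\kappa>0$.*

*Proof* The first claim is immediate. Let $\mu=v^TQv$, and let $v_j$ be the component of $v$ in $E_j$. At most one integer is closer than $\frac12$ to $\mu$, so

$$
\|Qv\|^2-\mu^2=\sum_j(j-\mu)^2\|v_j\|^2\ge\rho(v)^2/4 .
$$

As $\|Qv\|+\mu\le2r$, we get $\omega\ge\rho^2/(8r)$. Now maximize $H\rho-\kappa\rho^2/(8r)$ over $\rho$. $\square$

Multilevel linear programming with $\ell$ levels is $\Sigma^p_{\ell-1}$-complete [14, 20]. There the hardness comes from many linear constraints, whereas (MTRS) over balls has one constraint per level.

**Theorem 4** *Fix $\ell\ge3$. Let a rational instance of (MTRS) be given, with all $\alpha_j=0$ and levels alternating from min, together with a rational $t$ and an integer $1/\varepsilon$ in unary. The promise problem of distinguishing $v(\mathrm{MTRS})\le t$ from $v(\mathrm{MTRS})\ge t+\varepsilon$ is $\Sigma^p_{\ell-2}$-complete. In particular, three levels are strongly NP-hard.*

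*Proof* For membership, restrict the first $\ell-2$ moves to grids fine enough to change the value by at most $\varepsilon/8$. The grid points have polynomial encoding length. Up to sign, the last two levels read $\min_x\max_yq(x,y)$. Let $C$ be the Hessian in $y$. By strong duality for the trust region subproblem [19],

$$
\max_{\|y\|\le1}q(x,y)=\inf_{\mu>\max\{0,\lambda_{\max}(C)\}}q_\mu(x),\qquad q_\mu(x)=\max_{y\in\mathbb R^{n_\ell}}\Big\{q(x,y)+\frac\mu2(1-y^Ty)\Big\}.
$$

The derivative of $q_\mu(x)$ in $\mu$ is at most $\frac12$, and it is positive for $\mu\ge\ell+3$. So we lose at most $\varepsilon/8$ by using only multiples of $\varepsilon/8$ up to $\ell+4$. For each such $\mu$, minimizing the quadratic $q_\mu$ is a trust region subproblem, solvable to within $\varepsilon/8$ in deterministic polynomial time [25]. Only $\ell-2$ quantifiers remain.

For hardness, let $k=\ell-2$. Take a 3-CNF formula preceded by $k$ alternating quantifier blocks, the last one existential. Deciding its truth is $\Sigma_k^p$-complete for odd $k$ and $\Pi_k^p$-complete for even $k$ [24]. Level $j\le k$ minimizes if block $j$ is existential, and maximizes otherwise.

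For $j<k$, let $x_j$ have one coordinate for each of the $n_j$ variables of block $j$, and let $\|x_j\|^2=n_j$. Let $x_k=s$ have one coordinate for each of the $p$ variables of the whole formula, and let $\|s\|^2=p$. Dummy variables make all radii integers. Let $g=\max_{i\le r}g_i$, where the $g_i$ are the following affine functions:

- $\pm s_a-1$, for every variable $a$;
- $\pm(s_a-x_{j,a})$, for every existential variable $a$ in a block $j<k$;
- $\pm(s_a-x_{j,a}/\sqrt{n_j})-1$, for every universal variable $a$ in block $j$;
- $-1$ minus the sum of the three literals, for every clause, a literal being read as $\pm s_a$.

Suppose that the formula is true. The minimizer reads the opposing moves by their signs, with zero counted as positive, follows a winning strategy with $\pm1$ vectors, and lets $s$ be the resulting assignment. This gives $g\le0$.

Suppose that the formula is false, and let the maximizer follow a winning strategy in the same way. Assume that $g\le\gamma:=1/(10p^2)$. Then $|s_a|\le1+\gamma$ for all $a$, and $\|s\|^2=p$ forces $|s_a|\ge1-3p\gamma\ge0.7$. The second and third families force the signs of $s$ to agree with the earlier moves, since $p^{-1/2}-3p\gamma>\gamma$. The fourth forces these signs to satisfy every clause, a contradiction. So the $k$-level value of $g$ is at least $\gamma$.

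Choose an integer $H$ of polynomial magnitude such that all $h_i=g_i+H$ are nonnegative on the spheres. By Lemma 5 for the coordinate axes of $\mathbb R^r$,

$$
g\le\max_{\|v\|=1}\ \min_{\|z\|=1}\ \big\{h^Tv-H-\kappa(z-v)^TQv\big\}\le g+2r\|h\|^2/\kappa .
$$

The expression in braces is quadratic, and a polynomially large $\kappa$ makes the error at most $\gamma/2$. We obtain $\ell$ alternating levels and, after normalization, an inverse polynomial gap. For even $k$, negate the objective. $\square$

The last result is unconditional. Its use of labelled trees recalls the model-checking lower bounds of Frick and Grohe [11].

**Theorem 5** *For every sufficiently small $\varepsilon$ there is a dimension $n$, with $\log\log n=\Theta(\varepsilon^{-1/14})$, for which the following holds. Suppose that a randomized algorithm accesses $A$ only through at most $T$ adaptively chosen exact matrix-vector products. Suppose that it estimates $v(\mathrm{MTRS})$ to within $\varepsilon$, with probability at least $2/3$, on every instance of dimension $n$ with $\ell=6$, $b=0$ and all $\alpha_j=0$. Then*

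$$
T\ge n^{1/200}=\exp_2\big(\Omega(\varepsilon^{-1/14})\big).
$$

We first describe the instances. Let $D$ be large, and view the binary strings of length at most $D$ as a tree. Put $K=\lfloor\frac12\exp(2^D/16)\rfloor$ and $r=\lceil K^{1/4}\rceil$. There is a set $\mathcal C$ of $2K$ labellings of the leaves by $\pm1$ such that each has mean zero, and the product of any two distinct ones has mean at most $\frac12$. To get it, choose sign vectors of length $2^{D-1}$ greedily using Hoeffding's inequality, and append to each its negative.

An instance is specified by a map $\pi:\mathcal I\to\mathcal C$, where $|\mathcal I|=2rK$. Let $Z=\mathbb R^{\mathcal C}\oplus\mathbb R^{\mathcal I}$. For a leaf $w$, let $S_w$ be the diagonal matrix on $Z$ with entry $\tau(w)$ at $\tau\in\mathcal C$ and entry $-\pi(i)(w)$ at $i\in\mathcal I$.

Let $\mathcal U$ be the space of $Z$-valued functions on the nonempty strings. For $u\in\mathcal U$, write $u_j$ for its restriction to depth $j$, and let $Q$ multiply $u_j$ by $j$. Put $(Pu_j)(w)=u_j(w0)+u_j(w1)$. The variables are:

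- unit vectors $x\in\mathbb R^{\mathcal C}$, $y\in\mathbb R^{\mathcal I}$ and $z\in\mathcal U$;
- a vector $u\in\mathcal U$ of norm $\sqrt D$;
- unit vectors $v^0,v^1\in\mathcal U$, supported on the strings ending in $0$ and in $1$, respectively.

With $u_0=(x,y)/\sqrt2$ placed at the root and $v=(v^0+v^1)/\sqrt2$, the problem is

$$
\begin{aligned}
\max_x\min_y\max_u\min_{v^0}\min_{v^1}\max_z\ \ &\sum_{|w|=D}u(w)^TS_wu(w)-D^5\sum_{j=1}^D\|Pu_j-u_{j-1}\|^2\\
&-D^5\big(\sqrt2\,u^Tv-1\big)+D^{13}(z-v)^TQv .
\end{aligned}\tag{8}
$$

**Lemma 6** *The value of (8) is at most $O(D^{-1/2})$ if $\pi$ is onto, and at least $\frac14-\frac4D$ otherwise.*

*Proof* Let $a_j$ and $c_j$ be the norms of $u_j$ on the strings ending in $0$ and in $1$. Put

$$
\Delta=\max_j(a_j+c_j)-1,\qquad e^2=\sum_j\|Pu_j-u_{j-1}\|^2 .
$$

Since $\sum_j(a_j^2+c_j^2)=D$, we have $\Delta\ge0$. Also $\sqrt2\,u^Tv-1\le\Delta+\sqrt{2D}\,\rho(v)$, with equality for some admissible $v$ with $\rho(v)=0$. By Lemma 5, the value of the last three levels lies in $[G-4/D,\,G]$, where

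$$
G=\sum_{|w|=D}u(w)^TS_wu(w)-D^5(e^2+\Delta).
$$

Suppose that $\pi$ misses $\tau$, and let $x$ be the coordinate vector of $\tau$. For every $y$, the mean of $(1+\tau(w))\,u_0^TS_wu_0$ over the leaves is at least $\frac12(1-\frac12)$. The weights $1+\tau(w)$ are nonnegative with mean one, so some leaf has $u_0^TS_wu_0\ge\frac14$. Let $u$ equal $u_0$ along the path to that leaf and zero elsewhere. Then $e=\Delta=0$ and $G\ge\frac14$.

Suppose that $\pi$ is onto. Given $x$, let $y$ copy each $x_\tau$ to one index in $\pi^{-1}(\tau)$. Then $u_0^TS_wu_0=0$ for every leaf. If $G>0$, then $e^2+\Delta\le D^{-4}$, and hence

$$
\sum_j2a_jc_j\le D(1+\Delta)^2-D\le3D^{-3}.
$$

So $\min\{a_j,c_j\}=O(D^{-3/2})$ for each $j$. Let $w_j$ be the last bit on the heavier part of $u_j$, and let $\iota_j$ be the isometry that appends $w_j$ to strings of length $j-1$. Then $\|u_j-\iota_jPu_j\|\le2\min\{a_j,c_j\}$, so $\|u_j-\iota_ju_{j-1}\|=O(D^{-3/2})$. Summing over $j$ shows that $u_D$ is within $O(D^{-1/2})$ of the function equal to $u_0$ at the leaf $w_1\cdots w_D$ and zero elsewhere. Therefore $G=O(D^{-1/2})$. $\square$

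*Proof of Theorem 5* Converting (8) to normalized form divides it by a factor $O(D^{14})$ independent of $\pi$. For $D=\lfloor(c/\varepsilon)^{1/14}\rfloor$ with a small constant $c$, an $\varepsilon$-estimate therefore decides whether $\pi$ is onto. The resulting matrix has the form

$$
A=A_{\mathcal C}\oplus\bigoplus_{i\in\mathcal I}M_{\pi(i)},
$$

where $A_{\mathcal C}$ and the matrices $M_\tau$ do not depend on $\pi$, and $M_\tau$ has order $h=O(2^D)=O(\log K)$. The six block projections $\Pi_j$ respect this decomposition. Thus $n=K^{5/4+o(1)}$, and it suffices to rule out $T=\lfloor K^{1/100}\rfloor$.

Split $\mathcal C$ into $K$ pairs. Under hypothesis $\mathsf H_0$, every labelling has $r$ preimages. Under $\mathsf H_1$, the labellings of one uniformly random pair have $0$ and $2r$ preimages instead. The algorithm is given $OAO^T$, where $O$ is block diagonal with six independent Haar orthogonal blocks. This does not change the value. We show in three steps that the two laws of the transcript have total variation distance $o(1)$, which contradicts success probability $2/3$.

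(a) *Reduction to linear measurements.* We reveal $O$ gradually, in the spirit of the simulation arguments of [9, 10]. Keep orthonormal lists $(f_a)$ and $(e_a)$ with $Of_a=e_a$, each vector lying in one block. Conditionally on the past, $O$ is uniform among the block diagonal extensions of this map.

If a block component of the $t$th query has a part orthogonal to the known $e_a$, normalize that part and add it to the list. Generate its preimage from the same block of a fresh standard Gaussian vector $g_t$, by projecting away from the known $f_a$ and normalizing. Apply $A$ to the preimage of the query, and orthonormalize the block components of the result against the $f_a$. The image of each new direction is a uniformly random unit vector in its block, orthogonal to the known $e_a$.

This produces the correct law. Each $f_a$ is a linear combination of words in $A,\Pi_1,\dots,\Pi_6$ applied to $g_1,\dots,g_T$. The coefficients and the transcript are determined by independent randomness and by $O(T^2)\le q:=\lfloor K^{1/40}\rfloor$ adaptively chosen inner products of such combinations.

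Let $\widehat g_i\in\mathbb R^d$, with $d=hT\le K^{1/50}$, collect the components of $g_1,\dots,g_T$ in the summand $i$. Put

$$
Y_\tau=\sum_{\pi(i)=\tau}\widehat g_i\widehat g_i^T,\qquad X_\tau=\frac{Y_\tau-rI}{\sqrt{2r}} .
$$

Fix the independent randomness and the components of the $g_t$ in the summand of $A_{\mathcal C}$. Each inner product is then an affine function of $(X_\tau)$ whose coefficients do not depend on $\pi$. So it suffices to treat arbitrary strategies that make $q$ adaptive linear measurements of $(X_\tau)$.

(b) *Reduction to Gaussian data.* Under $\mathsf H_0$ the $Y_\tau$ are independent Wishart matrices. We need a pointwise form of their Gaussian approximation; compare [7]. Up to a constant, the logarithm of the density of $X_\tau$ is

$$
\frac{r-d-1}2\log\det\Big(I+\sqrt{2/r}\,X\Big)-\sqrt{r/2}\,\operatorname{tr}X .
$$

On the ball $\|X\|_F\le K^{1/30}$, Taylor expansion shows that this equals

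$$
-\frac12\|X\|_F^2+O\Big(\frac{d^{3/2}\|X\|_F+\|X\|_F^3}{\sqrt r}+\frac{d\|X\|_F^2}r\Big)=-\frac12\|X\|_F^2+o(1).
$$

The ball has probability $1-o(1)$, since $\mathbb E\|X_\tau\|_F^2=d(d+1)/2$. Under the standard Gaussian law on symmetric matrices with the Frobenius inner product, it has probability $1-o(1/K)$. Hence the two densities have ratio $1+o(1)$ uniformly on the ball. The law of $X_\tau$ is therefore a mixture that gives weight $1-o(1)$ to the Gaussian law conditioned on the ball.

Call a pair *regular* if both its matrices are drawn from this component. At a total cost $o(1)$ in variation distance, we may take all regular pairs to be exactly Gaussian.

Data under $\mathsf H_1$ arise from data under $\mathsf H_0$ by overwriting a uniformly random pair $\kappa$ with an independent random vector $\xi$, where $\mathbb E\|\xi\|^2=O(rd)$. With probability $1-o(1)$, at least $K/2$ pairs are regular, $\kappa$ is regular, and $\|\xi\|\le K^{1/5}$. Condition on this event, on $\xi$, and on the positions and values of the other, non-regular pairs.

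(c) *Gaussian data.* We must now distinguish a standard Gaussian vector with at least $K/2$ blocks from the same vector with a uniformly random block $\kappa$ overwritten by $\xi$. We may assume that the $q$ measurement vectors are orthonormal. Under $\mathsf H_0$, the vector $o$ of outcomes is standard Gaussian in $\mathbb R^q$.

Let $B_\kappa=B_\kappa(o)$ have as rows the parts of the measurement vectors in block $\kappa$. Then $\sum_\kappa\|B_\kappa\|_F^2=q$. By Markov's inequality, with probability $1-o(1)$ under $\mathsf H_0$ and a uniform $\kappa$,

$$
\|B_\kappa\|_F\le K^{-2/5},\qquad \|o\|\le K^{1/40}. \tag{9}
$$

Given $\kappa$, the density under $\mathsf H_1$ at an outcome satisfying (9) is that of $\mathcal N(B_\kappa\xi,\ I-B_\kappa B_\kappa^T)$. Indeed, each successive conditional law is nondegenerate and is the same as for fixed measurement vectors. The logarithm of the ratio of this density to the standard one is at least

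$$
-O\big(\|o\|\,\|B_\kappa\xi\|+\|B_\kappa\xi\|^2+\|B_\kappa\|^2\|o\|^2\big),
$$

which tends to zero. Thus the likelihood ratio is at least $1-o(1)$ on an event of probability $1-o(1)$, and the variation distance is $o(1)$. $\square$

## 5 Conclusions

Hidden convexity explains the linear-time solvability of the trust region subproblem, but from three levels on it cannot give a polynomial-time reformulation unless P = NP. At fixed accuracy, linear time persists for every fixed number of levels, because every move is approximately symmetric to one in a small computable subspace. For six levels, $n^{o(1)}$ matrix-vector products suffice when $\varepsilon\log\log n\to\infty$, while $n^{\Omega(1)}$ can be necessary when $\varepsilon$ is of order $(\log\log n)^{-14}$. We have not determined the exact power of $1/\varepsilon$, the least number of levels that forces doubly exponential growth, or whether the additive term in (6) can be reduced.
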